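# Learning with quantum probes and a uniform error threshold for deformed toric codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak measurement of an Ising model couples every bond to a probe and then reads the probes one at a time. We ask how much more can be learned if the probes are stored and measured jointly. For bounded nearest-neighbor couplings on the square-lattice torus, we prove that any joint measurement of sufficiently weak probes is controlled by an ordinary classical record of strength $\gamma$. The mean absolute conditional expectation of any observable is at most $\sqrt{12}$ times its classical root-mean-square value. The permitted probe strength depends only on $\gamma$ and on the bound on the couplings, and not on the correlation length. It follows that the deformed toric code has a positive threshold against arbitrary independent single-qubit noise, uniformly over its whole topological phase, when the noise channels are known and the recovery is ideal. It also follows that weak bond dephasing does not cause strong-to-weak symmetry breaking in the critical Ising Rokhsar-Kivelson state. The proofs do not use replicas. They give small constants and do not supply an efficient decoder.

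---

A quantum memory fails when its environment learns the stored state. For Rokhsar-Kivelson (RK) wavefunctions, whose amplitudes are square roots of Boltzmann weights, this ties error correction to inference in a classical spin model. The standard example is the deformed toric code [1,2], which leaves its topological phase at the Ising critical point $\beta_c=\frac12\ln(1+\sqrt2)$. Pütz, Garratt, Nishimori, Trebst and Zhu [3] gave field-theoretic and numerical evidence that this code tolerates a nonzero measurement strength even as $\beta\uparrow\beta_c$; see also Ref. [4]. The tricritical point that they found was later placed on a higher Nishimori line, where the Edwards-Anderson correlator equals the Ising correlator [5,6].

In these works the learner holds a classical record, which is also available to whoever repairs the memory. The environment of a decohering system can do more, since it keeps its probes coherent and may measure them together. Moreover, the probe states of different bond configurations are pure and distinct. No noisy classical record can therefore reproduce them, however weak the coupling.

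Here we show that such a quantum learner is nevertheless bounded by the classical learner of Ref. [3], at a larger but still weak measurement strength. We then bound the classical learner using the random-cluster representation. The two bounds give a single noise threshold that is valid for every $\beta<\beta_c$. It covers unrecorded dephasing, amplitude damping, coherent rotations and qubit loss.

The closest earlier work is that of Weinstein and Garratt [7,8]. They used replica field theory and numerics to argue for a nonvanishing Pauli threshold in the nearly critical transverse-field toric code. There the noise is a surface defect of the critical theory. They suggested RK states, where noise acts throughout the bulk, as a subject for further study. Zhang and Gopalakrishnan proved stability under weak noise for classical and commuting-Pauli Gibbs states, including critical ones [9]. Threshold theorems for general local noise are known for fixed-point codes; see, e.g., Refs. [10,11]. We know of no earlier proof for the deformed code that is uniform up to its quantum phase transition.

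*Quantum learning problem.*— We work on the $d\times d$ torus, $d\ge4$, with vertices $V$ and edges $E$. The *flux* of a bond configuration $x\in\{\pm1\}^E$ is the list of its plaquette products. The flux-free configurations form a group $\Gamma$ under edgewise multiplication, and each flux sector is a coset of $\Gamma$.

Spins $\sigma\in\{\pm1\}^V$ define $(\delta\sigma)_{vv'}=\sigma_v\sigma_{v'}$. Every element of $\Gamma$ has the form $\tau\,\delta\sigma$ with $\tau\in\{1,\tau_1,\tau_2,\tau_1\tau_2\}$. Here the twist $\tau_i$ is $-1$ exactly on the $d$ edges crossing the $i$th seam of the torus.

We call $P$ an *Ising prior with coupling bound $J$* if its support lies in one flux sector, its support is invariant under all $x\mapsto x\,\delta\sigma$, and on its support

$$P(x)\propto\exp\Big(\sum_eJ_ex_e\Big),\qquad |J_e|\le J .$$

The classical learner receives a record $s\in\{\pm1\}^E$ with $P(s|x)=\prod_e(1+\gamma s_ex_e)/2$. As in Ref. [3], $\langle f\rangle_s$ is the conditional mean of $f(x)$, and $[\cdots]$ is the average over records.

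The quantum learner receives the pure state

$$\psi_x=\bigotimes_e|\theta,x_e\rangle\langle\theta,x_e|,\qquad |\theta,\pm\rangle=\cos\theta\,|0\rangle\pm\sin\theta\,|1\rangle .$$

This is the state of the environment when each qubit suffers a $Z$ error with probability $\sin^2\theta$. For real $f$, define

$$\rho_f=\sum_xP(x)f(x)\,\psi_x .$$

The trace norm $\|\rho_f\|_1$ is the largest mean absolute conditional expectation of $f$ that any joint measurement of the probes can achieve.

**Theorem 1.** *For every $J<\infty$ and $\gamma\in(0,1)$ there is $\theta_0(J,\gamma)>0$ with the following property. For all $d\ge4$, all Ising priors with coupling bound $J$, all real $f$ and all $0\le\theta\le\theta_0$,*

$$\|\rho_f\|_1^2\le12\,[\langle f\rangle_s^2]. \tag{1}$$

The proof, given in the End Matter, converts each observable of the probes into an unbiased estimator built from $s$. The difficulty is to bound its variance independently of the volume, in the presence of the plaquette constraints. We first derive the consequences. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

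*Bounding the classical learner.*— Let $P_\beta(x)\propto e^{\beta\sum_ex_e}$ on $\Gamma$, with $\beta\ge0$. The associated random-cluster measure gives an edge set $\omega$ the weight $(e^{2\beta}-1)^{|\omega|}2^{k(\omega)}$, where $k(\omega)$ counts clusters [12]. Let $q=q(\beta,d)$ be its probability that $\omega$ contains a noncontractible cycle.

For $\beta<\beta_c$, the probability that the center of a wired box is connected to its boundary decays exponentially in the radius [13]. Monotonicity in boundary conditions and a union bound then show that $q$ decays exponentially in $d$.

For a classical channel $W$ with input $\pm1$ and positive entries, put

$$\Delta(W)=\sum_s\frac{(W(s|+)-W(s|-))^2}{\min\{W(s|+),W(s|-)\}} .$$

**Lemma 1.** *Observe every bond independently through a channel with $\Delta(W)\le1/4$, and call the record $s$.*

*(a) Under $P_\beta$, if $f$ is the product of $x_e$ over a cycle that is not a sum of plaquettes, then $[\langle f\rangle_s^2]\le4q+Ce^{-cd}$.*

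*(b) For the periodic Ising model, with $x=\delta\sigma$ and $\beta\ge\beta_0:=\frac12\ln\frac43$, we have $[\langle\sigma_v\sigma_{v'}\rangle_s^2]\le\langle\sigma_v\sigma_{v'}\rangle$.*

*Proof.* We use the edge-by-edge comparison of information percolation [14], and we regard the random-cluster representation as a measurement, as in Ref. [4].

Fix an edge $e$ and condition on the observations of all other edges. Let $u$ be the conditional probability of $x_e=+$, and let $m_\pm$ be the conditional means of $f$ given $x_e=\pm$. If $u\in\{0,1\}$, observing $e$ changes nothing. Otherwise Bayes' rule shows that it increases the mean square of the conditional expectation of $f$ by

$$u^2(1-u)^2(m_+-m_-)^2\sum_s\frac{(W(s|+)-W(s|-))^2}{uW(s|+)+(1-u)W(s|-)} .$$

The sum is at most $1/4$.

Now consider the channel that reveals $x_e$ with probability $\pi_{x_e}$ and otherwise reports nothing, where

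$$\pi_+=\max\{\tfrac14,\,1-e^{-2\beta}\},\qquad 1-\pi_-=(1-\pi_+)e^{2\beta}.$$

For this channel the output $+$ alone contributes $\pi_+/u\ge1/4$ to the sum. Replacing $W$ by it, one edge at a time, can therefore only increase $[\langle f\rangle_s^2]$.

Let $\omega$ be the set of revealed edges. Since $e^{\beta x_e}(1-\pi_{x_e})$ does not depend on $x_e$, the posterior is uniform on the allowed configurations that agree with the revealed values. A product of bond variables is thus either determined or has conditional mean zero. In (a), it is determined only if $\omega$ contains a noncontractible cycle. In (b), it is determined exactly when $\omega$ connects $v$ to $v'$.

If $\beta<\beta_0$, then $\pi_\pm\le1/4$. Counting self-avoiding paths bounds the probability in (a) by $d^2(3/4)^{d-2}$.

If $\beta\ge\beta_0$, then $\pi_-=0$. The weight of $\omega$ is $(e^{2\beta}-1)^{|\omega|}$ times the number of allowed configurations equal to $+1$ on $\omega$. In (b) this number is $2^{k(\omega)-1}$, so the connection probability equals $\langle\sigma_v\sigma_{v'}\rangle$ [12]. In (a) the number is larger by a factor between 1 and 4, so the probability is at most $4q$. ∎

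*Deformed toric code.*— Let $f_1,f_2$ be the products of $x_e$ along two fixed cycles that generate the torus. Set $f_3=f_1f_2$ and $\mu(x)=(f_1,f_2)$. The code stores two qubits in the normalized states

$$|\phi_\mu\rangle\propto\sum_{x\in\Gamma:\ \mu(x)=\mu}\sqrt{P_\beta(x)}\,|x\rangle\ \propto\ e^{\frac\beta2\sum_eZ_e}|\text{toric code}_\mu\rangle .$$

**Theorem 2.** *There are absolute constants $\varepsilon_0,C,c>0$ such that the following holds for all $0\le\beta\le\beta_c$ and $d\ge4$. Apply any product $\bigotimes_e\mathcal N_e$ of single-qubit channels with $\|\mathcal N_e-\mathrm{id}\|_\diamond\le\varepsilon_0$. Then there is a recovery channel, depending on $\beta$ and the $\mathcal N_e$, whose entanglement fidelity satisfies*

$$1-F_{\rm ent}\le C\Big(\sqrt{q(\beta,d)}+e^{-cd}\Big). \tag{2}$$

*For every $\beta<\beta_c$, the right-hand side decays exponentially in $d$.*

Approaching $\beta_c$ thus increases the required size $d$, while the same noise strength $\varepsilon_0$ remains correctable.

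*Proof.* We first correct one specially chosen channel $\mathcal D$, and then reduce all weak noise to it.

Let $t=\tanh\beta$ and $0<p\le10^{-3}$, so that $t'=t/(1-2p)\le1/2$. With $p_-=p$ and $p_+=1-p$, define on one qubit

$$\Lambda(n|x)=p_n\,\frac{1+t'xn}{1+tx},\qquad |x\rangle\mapsto\sum_{n=\pm}\sqrt{\Lambda(n|x)}\;|xn\rangle\otimes|n\rangle|\theta,xn\rangle .$$

This is an isometry because $\sum_n\Lambda(n|x)=1$. The channel $\mathcal D$ gives the last two factors to the environment.

The asymmetry of the flip rates is chosen so that, under $P_\beta$, the flips $n$ and the output $x'=xn$ have joint law proportional to

$$\mathbf 1\{x'n\in\Gamma\}\prod_ep_{n_e}(1+t'x'_e).$$

Given their common flux $\Phi$, the variables $n$ and $x'$ are therefore independent. The conditional law of $x'$ is an Ising prior with coupling bound 1. Let $\rho_f^\Phi$ denote $\rho_f$ for this prior.

Let $s$ be a classical record of $x'$ with strength $\gamma$. The pair $(n_e,s_e)$ is obtained from $x_e$ through the channel $W(n,s|x)=\Lambda(n|x)(1+\gamma sxn)/2$. For small $\gamma$, its entries with $n=-$ lie between $cp$ and $Cp$, and its other entries are $\frac12+O(p+\gamma)$. We can therefore fix $p,\gamma>0$ so that $\Delta(W)\le1/4$ for all $\beta\le\beta_c$. We then fix $0<\theta\le\min\{\theta_0(1,\gamma),\pi/4\}$.

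The flux is a function of $n$, and $f_k(x')=f_k(x)f_k(n)$. Theorem 1, Jensen's inequality and Lemma 1(a) give, for $k=1,2,3$,

$$\big(\mathbb E_\Phi\|\rho^\Phi_{f_k}\|_1\big)^2\le12\,[\langle f_k(x)\rangle_{n,s}^2]\le12\bar q,\qquad \bar q:=4q+Ce^{-cd}. \tag{3}$$

Now maximally entangle the code with a two-qubit reference. We make two small changes to the global pure state.

First, replace the input by $\sum_x\sqrt{P_\beta(x)}\,|\mu(x)\rangle|x\rangle$. The squared distance between the two vectors is

$$\sum_\mu\Big(\sqrt{P_\beta(\mu)}-\tfrac12\Big)^2\le\sum_{k=1}^3\langle f_k\rangle^2\le3\bar q .$$

After the noise, the reference carries the label $\mu(x')\mu(n)$.

Second, replace $\mu(n)$ in this label by $\mu(\hat n)$, where $\hat n$ is a fixed configuration with flux $\Phi$ and the fewest flips. If the two labels differ, then $n$ flips at least half of the edges of some noncontractible dual cycle [15]. Given $x$, the flips are independent with probabilities at most $3p$. The event thus has probability at most $Cd^2\sum_{l\ge d}(6\sqrt{3p})^l\le Ce^{-cd}$, and the vector changes by at most $Ce^{-cd}$.

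Trace out the physical qubits of the modified state. By conditional independence, the result is

$$\sum_\Phi P(\Phi)\,|\nu_\Phi\rangle\langle\nu_\Phi|\otimes\sum_{x'}P(x'|\Phi)\,|\mu(x'\hat n)\rangle\langle\mu(x'\hat n)|\otimes\psi_{x'},$$

where $|\nu_\Phi\rangle=\sum_n\sqrt{P(n|\Phi)}\,|n\rangle$.

Expand the reference projector in its four $Z$-type Pauli operators. The identity term is the product of a maximally mixed reference and a state of the environment. The other three terms have total trace norm at most $\sum_k\mathbb E_\Phi\|\rho^\Phi_{f_k}\|_1$. By Eq. (3), the true state of reference and environment is within $C(\sqrt q+e^{-cd})$ of that product in trace norm. Uhlmann's theorem turns such a bound into a recovery whose infidelity is at most this trace norm [16]. This proves Eq. (2) for $\mathcal D$.

Finally, two Kraus operators of $\mathcal D$ span the diagonal $2\times2$ matrices, and the other two span the off-diagonal ones. Its Choi matrix is therefore positive definite. By continuity, its smallest eigenvalue is bounded away from zero on $[0,\beta_c]$.

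For small $\varepsilon_0$, each $\mathcal N_e$ is invertible as a linear map. The map $\mathcal C_e=\mathcal D\circ\mathcal N_e^{-1}$ preserves trace and Hermiticity, and its Choi matrix is within $C\varepsilon_0$ of that of $\mathcal D$. Hence $\mathcal C_e$ is a channel. The recovery first applies $\bigotimes_e\mathcal C_e$, which turns the noise into $\mathcal D$, and then proceeds as above. ∎

*Strong-to-weak symmetry breaking.*— Theorem 1 also gives information at the critical point itself. Take the RK state $\sum_\sigma\sqrt{P(\sigma)}\,|\sigma\rangle$ of the periodic Ising model. Apply $Z_vZ_{v'}$ independently on each bond with probability $p$, keep no record, and call the result $\varrho$. Strong-to-weak breaking of the $\mathbb Z_2$ symmetry requires long-range order in the fidelity correlator [17]

$$\mathcal F_{vv'}=\big\|\sqrt\varrho\,Z_vZ_{v'}\sqrt\varrho\big\|_1 .$$

**Theorem 3.** *There is $p_0>0$ such that, for $p\le p_0$, $\frac12\ln\frac43\le\beta\le\beta_c$, $d\ge4$ and all vertices $v,v'$,*

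$$\langle\sigma_v\sigma_{v'}\rangle\le\mathcal F_{vv'}\le\sqrt{12\,\langle\sigma_v\sigma_{v'}\rangle}\,.$$

*Proof.* The probes with $\sin^2\theta=p$ purify $\varrho$. Uhlmann's theorem gives $\mathcal F_{vv'}=\|\rho_f\|_1$ for $f=\sigma_v\sigma_{v'}$. The lower bound is $\operatorname{tr}\rho_f$. For the upper bound, take $\gamma=1/5$, for which $\Delta(W)=4\gamma^2/(1-\gamma)=1/5$. Then combine Theorem 1 with Lemma 1(b). ∎

At $\beta_c$, the Ising correlator decays as $r^{-1/4}$ with the distance $r$ in the limit $d\to\infty$ [18]. The fidelity correlator therefore lies between $cr^{-1/4}$ and $Cr^{-1/8}$. Its exact exponent is not determined by our argument, and neither is the optimal threshold.

## End Matter

Here we prove Theorem 1. The proof relies on one combinatorial lemma, which we state first and prove in the Supplemental Material.

*Strings and multipliers.*— Add edge sets modulo 2, and write $x_S=\prod_{e\in S}x_e$. A *class* $a$ is an edge set modulo sums of plaquettes. Its *weight* $|a|$ is the smallest size of a representative. Its set of *charges* $\partial a$ consists of the odd-degree vertices of any representative. Classes label the characters $\alpha\mapsto\alpha_a$ of $\Gamma$.

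Any real function on classes can be written as $F(a)=\sum_{\alpha\in\Gamma}\hat F(\alpha)\,\alpha_a$. It acts on functions on a flux sector by

$$(Fh)(x)=\sum_\alpha\hat F(\alpha)\,h(x\alpha).$$

This multiplies $x_S$ by the value of $F$ on the class of $S$. For example, $\mathbf 1\{v\in\partial a\}$ acts as $\nabla_v=(1-\text{flip of spin }v)/2$. We write $\nabla_U=\prod_{v\in U}\nabla_v$.

**Lemma 2.** *There are absolute constants $C_1,C_2\ge1$ and a rule assigning to each class $a$ a list of edge sets, its pieces, with the following properties.*

*(i) The sum $S(a)$ of the pieces represents $a$. Their sizes add up to at most $C_1|a|$.*

*(ii) Every connected component of their union $S^+(a)$ contains a charge of $a$ or has at least $d$ edges.*

*(iii) Let $r\ge1$ be an integer and let $V_0\subset V$ satisfy $|V_0|\le2C_1r$. Suppose that $D(a)\in\{0,1\}$ is determined by $\partial a\cap V_0$ and the pieces touching $V_0$. Then $D$ agrees on $\{|a|\le r\}$ with a function*

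$$\sum_{|B|\le2r}\sum_\tau c_{B,\tau}\,\mathbf 1\{B\subset\partial a\}\,\tau_a,\qquad\sum|c_{B,\tau}|\le C_2^r, \tag{4}$$

*in which twists $\tau\ne1$ occur only if $d\le2C_1r$.*

We call a function of the form (4) *$r$-simple*.

*The estimator.*— Choose a Hermitian $H$ with $\|H\|\le1$ and $\operatorname{tr}H\rho_f=\|\rho_f\|_1$. On the whole flux sector, expand $h(x)=\operatorname{tr}H\psi_x$ and define an estimator $u$ by

$$h(x)=\sum_ah_a\,x_{S(a)},\qquad u(s)=\sum_ah_a\,\gamma^{-|S(a)|}s_{S(a)} .$$

Given $x$, the variables $s_ex_e/\gamma-1$ are independent and centered, with variance $\kappa=\gamma^{-2}-1$. Hence $\mathbb E(u|x)=h(x)$, and

$$\mathbb E(u^2|x)=\sum_{T\subset E}\kappa^{|T|}(D_Th)(x)^2,\qquad D_T(a)=\mathbf 1\{T\subset S(a)\}. \tag{5}$$

Since $\|\rho_f\|_1=\mathbb E(fh)=[\langle f\rangle_s\,u]$, the Cauchy-Schwarz inequality reduces Eq. (1) to $\mathbb Eu^2\le12$.

*Extracting independent spin flips.*— We claim that an Ising prior can be sampled as $x=z\,\delta\xi^0$, where $\xi^0$ is independent of $z$ and its entries are independently $-1$ with a probability $\eta_0(J)\in(0,\frac12)$. The argument is a local induction in the spirit of Ref. [19].

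On each orbit of spin flips, write the prior as a nearest-neighbor weight $g(\sigma)$. Let $A=2^8e^{8J}$, and define $\eta_0$ by $\eta_0/(1-2\eta_0)=1/(2A)$. The inverse of flipping $v$ with probability $\eta_0$ is

$$g\mapsto g+\frac{g-g^v}{2A},$$

where $g^v$ is $g$ with spin $v$ reversed. Let $g_Y$ be the result of applying this inverse at every $v\in Y$.

We show by induction on $|Y|$ that $g_Y>0$ and that $g_Y^v\le Ag_Y$ for $v\notin Y$. These two properties imply $\frac12\le g_{Y\cup\{v\}}/g_Y\le2$, which gives positivity at the next step. For the ratio bound, remove the at most four neighbors of $v$ from $Y$ to obtain $Y'$. The factors of $g$ involving $v$ are then untouched, so $g_{Y'}^v\le e^{8J}g_{Y'}$. By induction $2^{-4}\le g_Y/g_{Y'}\le2^4$, so $g_Y^v\le Ag_Y$. In particular $g_V>0$, and it supplies the law of $z$.

Write $\eta_0=2\eta(1-\eta)$ with $\eta<\frac12$. Then $\xi^0$ has the law of $\xi'\xi$, where the two fields are independent and each has flip probability $\eta$. From now on we fix $z$ and use the law

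$$x=y\,\delta\xi,\qquad y=z\,\tau\,\delta\xi', \tag{6}$$

with an independent uniform twist $\tau$. The estimator does not depend on $z$, and $\tau=1$ has probability $1/4$. It thus suffices to prove $\mathbb Eu^2\le3$ under Eq. (6). We write $\|\cdot\|_2$ for the $L^2$ norm under this law.

*A quadratic form on observables.*— For $\rho\ge0$ and Hermitian $G$, let

$$N_\rho(G)=\operatorname{tr}\big(G\rho^{1/2}G\rho^{1/2}\big).$$

This is a nonnegative quadratic form, bounded by $\|G\|^2\operatorname{tr}\rho$. For a product state it is the tensor product of the individual forms, a property used for quantum maximal correlation and $\chi^2$ contraction [20]. It is homogeneous of degree one and concave in $\rho$ [21], hence superadditive and monotone in $\rho$. Finally,

$$-\rho\le X\le\rho\quad\Longrightarrow\quad(\operatorname{tr}GX)^2\le\|X\|_1\,N_\rho(G). \tag{7}$$

To see this, work on the support of $\rho$ and apply Cauchy-Schwarz to $\rho^{1/4}G\rho^{1/4}$ and $\rho^{-1/4}X\rho^{-1/4}$. The squared Hilbert-Schmidt norm of the latter is $\operatorname{tr}(X\rho^{-1/2}X\rho^{-1/2})\le\|X\|_1$.

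*Summing over positions.*— Define $\theta'$ by $\tan^3\theta'=\tan\theta$, with $\theta$ small. Three probes of angle $\theta'$ carrying signs $x_1,x_2,x_3$ can be converted into one probe of angle $\theta$ carrying $x_1x_2x_3$. To do so, measure the two parity checks of the repetition code in the computational basis. Up to a phase and a known relabeling, the remaining qubit is $|\theta,x_1x_2x_3\rangle$ or $|\theta',x_1x_2x_3\rangle$. In the second case, split it isometrically into probes of angles $\theta$ and $\theta''$, where $\cos2\theta\cos2\theta''=\cos2\theta'$, and discard the latter.

Applying this on every edge gives a channel that maps $\psi'_y\otimes\bigotimes_v\chi_{\xi_v}$ to $\psi_{y\delta\xi}$. Here $\psi'$ has angle $\theta'$, and $\chi_\pm$ consists of four probes $|\theta',\pm\rangle$. Let $H'$ be the image of $H$ under the adjoint channel, so $\|H'\|\le1$. Let $H_\xi$ be its partial expectation in $\bigotimes_v\chi_{\xi_v}$. Then

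$$h(y\,\delta\xi)=\operatorname{tr}H_\xi\psi'_y .$$

Put $\rho=\mathbb E\psi'_y$ and $N_U=\mathbb E_\xi N_\rho(\nabla_UH_\xi)$, where $\nabla_U$ acts on $\xi$. We claim that, for $\theta$ small in terms of $\eta$,

$$\sum_{U\subset V}N_U\le1. \tag{8}$$

Consider one vertex and a Hermitian $G$ on its probes. Set $\chi=(1-\eta)\chi_++\eta\chi_-$, $k_\pm=\operatorname{tr}G\chi_\pm$ and $m=\operatorname{tr}G\chi$. Take $\theta$ so small that $\|\chi_+-\chi_-\|_1\le2\eta$. Equation (7) with $X=\eta(\chi_+-\chi_-)$ gives $\frac12(k_+-k_-)^2\le N_\chi(G-m)$. Therefore

$$\mathbb Ek_{\xi_v}^2+\mathbb E(\nabla_vk_{\xi_v})^2\le m^2+\tfrac12(k_+-k_-)^2\le m^2+N_\chi(G-m)=N_\chi(G).$$

Inequalities between nonnegative quadratic forms are preserved by tensor products. Tensoring over all vertices and with $N_\rho$ gives $\sum_UN_U\le N_{\rho\otimes\chi^{\otimes V}}(H')\le1$, which is Eq. (8).

*Suppression of long strings.*— Let $F$ be a difference of two $r$-simple functions, and suppose that $F(a)=0$ whenever $|a|<r$. For Hermitian $G$ and $k(y)=\operatorname{tr}G\psi'_y$, we claim that

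$$\mathbb E_y(Fk)^2\le(C\theta'/\eta^2)^r\,N_\rho(G). \tag{9}$$

Expanding Eq. (4) shows that $\sum_\alpha|\hat F(\alpha)|\le C^r$. Each $\alpha$ that occurs is a twist times at most $2r$ spin flips. It has at most $Cr$ negative edges, because a nontrivial twist requires $d\le2C_1r$. We have $(Fk)(y)=\operatorname{tr}GX_y$ and $-\rho_y\le X_y\le\rho_y$, where

$$X_y=\sum_\alpha\hat F(\alpha)\,\psi'_{y\alpha},\qquad\rho_y=\sum_\alpha|\hat F(\alpha)|\,\psi'_{y\alpha}.$$

On one edge, $\psi'_{y_e\alpha_e}=\psi'_{y_e}+(\alpha_e-1)y_eO$, where $O=(\psi'_+-\psi'_-)/2$ has trace norm $\sin2\theta'$. Expand the tensor product in $X_y$. The term with $O$ on the edge set $T$ has coefficient

$$\sum_\alpha\hat F(\alpha)\prod_{e\in T}(\alpha_e-1).$$

This is an alternating sum of values of $F$ on the classes of subsets of $T$, so it vanishes when $|T|<r$. Each $\alpha$ contributes to at most $2^{Cr}$ sets $T$. For $2\sin2\theta'\le1$ we obtain

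$$\|X_y\|_1\le C^r\,2^{Cr}(2\sin2\theta')^r\le(C\theta')^r.$$

The law of $y\alpha$ is at most $\eta^{-2r}$ times the law of $y$. Hence $\mathbb E\rho_y\le(C/\eta^2)^r\rho$. Equation (7), concavity and monotonicity now give

$$\mathbb E_y(Fk)^2\le(C\theta')^r\,\mathbb E_yN_{\rho_y}(G)\le(C\theta')^rN_{\mathbb E\rho_y}(G)\le(C\theta'/\eta^2)^rN_\rho(G).$$

*Variance of the estimator.*— For $T\ne\emptyset$, write $D_T=\sum_{R,U}D_{T,R,U}$. Here $D_{T,R,U}(a)$ is the indicator that three conditions hold:

- $T\subset S(a)$;
- $R$ is the union of the components of $S^+(a)$ that contain an edge of $T$;
- $U=\partial a\cap V(R)$, where $V(R)$ is the vertex set of $R$.

We keep only the terms that are not identically zero.

Fix one such term $D$. It satisfies $D=D\nabla_U$. By Lemma 2(i), it vanishes for $|a|<r_0:=\lceil|R|/C_1\rceil$. It is determined by the charges in $V(R)$ and the pieces touching $V(R)$, and $|V(R)|\le2|R|\le2C_1r_0$.

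For each $r\ge r_0$, Lemma 2(iii) gives an $r$-simple $F_r$ that agrees with $D$ on $\{|a|\le r\}$. Setting $F_{r_0-1}=0$, we have

$$D=\sum_{r=r_0}^{|E|}(F_r-F_{r-1}),$$

and the $r$th difference vanishes for $|a|<r$. Apply Eq. (9) to each difference with $G=\nabla_UH_\xi$, and average over $\xi$. This gives

$$\|D_{T,R,U}h\|_2\le\sum_{r\ge r_0}(C\theta'/\eta^2)^{r/2}N_U^{1/2}\le\lambda^{|R|}N_U^{1/2}, \tag{10}$$

where $\lambda=\lambda(\theta,\eta)\to0$ as $\theta\to0$. Choose $\theta_0$ so that the earlier smallness conditions hold and $(1+4\kappa)\lambda\le1/256$ for $\theta\le\theta_0$.

At most $16^l$ connected sets of $l$ edges contain a given vertex. Consider the sets $R$ in which every component contains one of $m$ given vertices or has at least $d$ edges. For these sets,

$$\sum_R64^{-|R|}\le2^m\exp\Big(d^2\sum_{l\ge d}4^{-l}\Big)\le2^{m+1}. \tag{11}$$

For fixed $T$ there are at most $4^{|R|}$ choices of $U$ for each $R$. Equation (11), with one endpoint of each edge of $T$, gives $\sum_{R,U}\lambda^{|R|}\le4^{|T|}$. By Eq. (10) and Cauchy-Schwarz,

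$$\|D_Th\|_2^2\le4^{|T|}\sum_{R,U}\lambda^{|R|}N_U .$$

Insert this into Eq. (5) and sum over $T\subset R$. The term $T=\emptyset$ is at most 1, since $|h|\le1$. Using $|U|\le2|R|$, we find

$$\mathbb Eu^2\le1+\sum_UN_U\sum_R\big((1+4\kappa)\lambda\big)^{|R|}\le1+\sum_UN_U\,2^{-|U|}\sum_R64^{-|R|}.$$

By Lemma 2(ii), every component of each $R$ in the inner sum meets $U$ or has at least $d$ edges. Equations (11) and (8) therefore give $\mathbb Eu^2\le3$. This proves Theorem 1. ∎

## Supplemental Material

We prove Lemma 2 by removing isolated neutral clusters scale by scale, following Gács and Bravyi-Haah [22]. The isolation ratio grows with the scale, which keeps the total string length linear in $|a|$.

### Construction of the pieces

Set

$$w_j=(j+3)^2,\qquad b_j=2w_j+2,\qquad Q_j=2b_j+4,\qquad \ell_j=\prod_{i<j}Q_i .$$

The level-0 intervals of the circle $\mathbb Z/d$ are its points. If there are at least $Q_j^2$ level-$j$ intervals, group them into consecutive runs of $Q_j$ or $Q_j+1$ to form the level-$(j+1)$ intervals. Otherwise stop, and call this last level $L$. Since $\prod_j(1+1/Q_j)<2$, level-$j$ intervals have lengths in $[\ell_j,2\ell_j]$.

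A level-$j$ *cell* is a product of two such intervals. Distances between cells are measured in cell units, in the maximum norm.

Start with $a_0=a$. A level-$j$ cell is *occupied* if it contains a charge of $a_j$. For $j<L$, join two occupied cells if their distance is at most $b_j$. A connected component that fits in a $2\times2$ block of cells is a *cluster*. We denote its set of charges by $K$.

The *zone* of a cluster is its bounding rectangle of cells, enlarged by $w_j$ cells on each side. Every cell of the zone is within distance $w_j+1$ of the cluster. Zones are therefore disjoint planar rectangles, and they contain no other charges.

For each cluster with $|K|$ even, let $S_K$ be a smallest edge set in its zone with odd-degree vertices $K$. Set

$$a_{j+1}=a_j+\sum_{|K|\text{ even}}S_K .$$

This removes exactly the charges of the even clusters. The pieces of $a$ are all the $S_K$ from all levels, together with a smallest representative of $a_L$. Ties are broken by a fixed order.

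Property (ii) follows directly. The odd-degree vertices of a piece are charges of $a$. If a component of a piece has none, it is a cycle. By minimality this cycle is not a sum of plaquettes, so it has at least $d$ edges.

### Total length

Let $S$ be a smallest representative of $a_j$, and let $S^K$ be its set of edges inside the zone of a cluster $K$. The odd-degree vertices of $S^K$ are the points of $K$ and some boundary vertices of the zone. Decompose $S^K$ into cycles and edge-disjoint paths pairing these vertices. A path from $K$ to the boundary has at least $w_j\ell_j$ edges.

Suppose $|K|$ is even. Let $I_K$ be the union of the paths with both ends in $K$. An even number $2m$ of paths run from $K$ to the boundary. Join their starting points in pairs inside the bounding rectangle, and let $Y_K$ be the sum of the joining paths. Then

$$|Y_K|\le8m\ell_j\le4|S^K|/w_j .$$

The set $I_K+Y_K$ lies in the zone and has odd-degree vertices $K$. Thus $|S_K|\le|I_K|+|Y_K|$. Also, $S_K+I_K+Y_K$ is a cycle in a rectangle, hence a sum of plaquettes. So $S+\sum_K(I_K+Y_K)$ represents $a_{j+1}$, and it has at most $|S|-\sum_K|I_K|+\sum_K|Y_K|$ edges. Adding these bounds gives

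$$|a_{j+1}|+\sum_K|S_K|\le(1+8/w_j)\,|a_j| .$$

Iteration proves (i) with $C_1=\prod_j(1+8/w_j)<\infty$. It also shows that $|a_j|\le C_1|a|$ for all $j$.

### Number of occupied cells

Let $c_j$ be the smallest number of $2\times2$ blocks that cover the occupied level-$j$ cells, and take such a cover. Each block meets only one component.

A component that is not a cluster uses at least two blocks. Join two of its blocks when they contain occupied cells within distance $b_j$. The resulting graph is connected, so its vertices can be partitioned into stars with at least two vertices each. A star spans at most $2b_j+4=Q_j$ cells in each direction. It is therefore covered by one $2\times2$ block at the next level.

Even clusters disappear. Each odd cluster needs one block at the next level, and it forces a path of $S$ to the boundary of its zone. There are thus at most $|a_j|/(w_j\ell_j)\le C_1|a|4^{-j}$ odd clusters. We obtain

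$$c_{j+1}\le c_j/2+C_1|a|4^{-j},\qquad c_0\le2|a| .$$

Consequently, if $|a|\le r$, the number of occupied level-$j$ cells is at most

$$t_j:=C_3\,r\,2^{-j},\qquad C_3=4(2+4C_1). \tag{12}$$

### Polynomial representation

We now prove (iii), considering only classes with $|a|\le r$. If $d\le2C_1r$, add the endpoints of all seam edges to $V_0$. In either case $|V_0|\le10C_1r$.

The *state* of a level-$j$ cell is "empty", "even" or "odd", according to whether it holds no charges of $a_j$, a positive even number, or an odd number. Whether a cell belongs to an even cluster is determined by the states within distance $b_j+1$ of it. The state of a level-$(j+1)$ cell is hence a function of at most $(Q_j+2b_j+3)^2$ states at level $j$.

Read states from the top level down. At level $L$, read all cells, of which there are fewer than $Q_L^4$. At level $j<L$, read every cell within distance $2b_j$ of

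- a cell meeting $V_0$, or
- a subcell of an occupied cell that was read at level $j+1$.

Call the result the *transcript*.

The transcript determines the charges of $a_j$ in every level-$j$ cell that is read. This is clear at level 0 and for empty cells. For an occupied cell at a higher level, its subcells and their neighborhoods are read. We therefore know which subcells lose their charges and, by induction, which charges they held.

The transcript also identifies every even cluster whose zone meets $V_0$, because $(w_j+1)+(b_j+1)\le2b_j$. It thus determines $\partial a\cap V_0$, all pieces $S_K$ touching $V_0$, and $\partial a_L$.

It remains to determine the last piece. If $d>2C_1r$, then $|a_L|<d/2$. Since a cycle with fewer than $d$ edges is a sum of plaquettes, $\partial a_L$ determines $a_L$. If $d\le2C_1r$, then $a_L$ is determined by $\partial a_L$, the pieces $S_K$ touching the seams, and the two signs $(\tau_1)_a,(\tau_2)_a$. Hence $D$ is a sum of indicators of transcripts, multiplied in the second case by factors $\frac14(1\pm(\tau_1)_a)(1\pm(\tau_2)_a)$.

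By Eq. (12), there are integers $M_j\le C(j+1)^Cr$ that bound the number of cells read at level $j$ plus $(Q_j+2b_j+3)^2t_{j+1}$. Define

$$\Omega_j=\sum_{k\le t_j}\binom{M_j}{k}4^k\le2^{jt_j}\big(1+4\cdot2^{-j}\big)^{M_j}.$$

Then

$$\sum_j\ln\Omega_j\le Cr\sum_j(j+1)^C2^{-j}\le Cr .$$

There are at most $\prod_j\Omega_j\le C^r$ transcripts, since at most $t_j$ of the cells read at level $j$ are occupied.

The indicator of one transcript is a product of conditions, one for each level. We expand it from the top down. A $\{0,1\}$-valued function of at most $M_j$ states is a polynomial in the indicators of "even" and "odd", with at most one factor per cell. By Möbius inversion from the all-empty pattern, a coefficient of degree $k$ has modulus at most $2^k$. There are at most $\binom{M_j}{k}2^k$ monomials of that degree.

Monomials of degree greater than $t_j$ vanish by Eq. (12), and we discard them. The remaining coefficients have absolute sum at most $\Omega_j$. For $j\ge1$, each remaining monomial, multiplied by the condition at level $j-1$, is a $\{0,1\}$-valued function of at most $M_{j-1}$ states at that level. The expansion can therefore be repeated.

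At level 0, "even" never occurs and "odd" means $v\in\partial a$. Monomials of degree greater than $2r$ vanish. Each transcript indicator thus becomes a combination of the functions $\mathbf 1\{B\subset\partial a\}$ with $|B|\le2r$, whose coefficients have absolute sum at most $\prod_j\Omega_j$.

Summing over transcripts and signs gives Eq. (4) with $\sum|c_{B,\tau}|\le4\prod_j\Omega_j^2\le C_2^r$. This completes the proof of Lemma 2. ∎

## References

[1] E. Ardonne, P. Fendley, and E. Fradkin, Ann. Phys. **310**, 493 (2004).

[2] C. Castelnovo and C. Chamon, Phys. Rev. B **77**, 054433 (2008).

[3] M. Pütz, S. J. Garratt, H. Nishimori, S. Trebst, and G.-Y. Zhu, *Learning transitions in classical Ising models and deformed toric codes*, arXiv:2504.12385.

[4] A. Nahum and J. L. Jacobsen, *Bayesian critical points in classical lattice models*, Phys. Rev. B **112**, 235113 (2025).

[5] R. A. Patil, M. Pütz, S. Trebst, G.-Y. Zhu, and A. W. W. Ludwig, *Higher Nishimori criticality and exact results at the learning transition of deformed toric codes*, arXiv:2604.06324.

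[6] K. J. Wiese, A. Das, and A. Nahum, *Bayesian phase transition for the critical Ising model: Enlarged replica symmetry in the epsilon expansion and in 2D*, arXiv:2604.23346.

[7] Z. Weinstein and S. J. Garratt, *Intrinsic error thresholds in nearly critical toric codes*, arXiv:2603.14098.

[8] Z. Weinstein and S. J. Garratt, *Quantum error correction in nearly critical toric codes*, arXiv:2611.05375.

[9] Y. F. Zhang and S. Gopalakrishnan, *Stability of mixed-state phases under weak decoherence*, arXiv:2511.01976.

[10] S. W. P. Kim and M. McGinley, *Mixed-state topological order and error-correction thresholds in non-Abelian codes: rigorous results*, arXiv:2607.21706.

[11] R. He, Y. Xu, and Z. Zhou, arXiv:2612.10362, Theorem G.

[12] R. G. Edwards and A. D. Sokal, Phys. Rev. D **38**, 2009 (1988); G. Grimmett, *The Random-Cluster Model* (Springer, 2006).

[13] H. Duminil-Copin, A. Raoufi, and V. Tassion, Ann. Math. **189**, 75 (2019); V. Beffara and H. Duminil-Copin, Probab. Theory Relat. Fields **153**, 511 (2012).

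[14] Y. Polyanskiy and Y. Wu, *Application of the information-percolation method to reconstruction problems on graphs*, Math. Stat. Learn. **2**, 1 (2020); E. Abbe and E. Boix-Adserà, Ann. Appl. Probab. **30**, 1066 (2020).

[15] E. Dennis, A. Kitaev, A. Landahl, and J. Preskill, J. Math. Phys. **43**, 4452 (2002).

[16] A. Uhlmann, Rep. Math. Phys. **9**, 273 (1976); B. Schumacher and M. D. Westmoreland, Quantum Inf. Process. **1**, 5 (2002).

[17] L. A. Lessa, R. Ma, J.-H. Zhang, Z. Bi, M. Cheng, and C. Wang, PRX Quantum **6**, 010344 (2025).

[18] B. M. McCoy and T. T. Wu, *The Two-Dimensional Ising Model* (Harvard University Press, 1973).

[19] T. M. Liggett, R. H. Schonmann, and A. M. Stacey, Ann. Probab. **25**, 71 (1997).

[20] S. Beigi, J. Math. Phys. **54**, 082202 (2013); Y. Cao and J. Lu, Quantum **3**, 199 (2019).

[21] E. P. Wigner and M. M. Yanase, Proc. Natl. Acad. Sci. USA **49**, 910 (1963); E. H. Lieb, Adv. Math. **11**, 267 (1973).

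[22] P. Gács, J. Stat. Phys. **103**, 45 (2001); S. Bravyi and J. Haah, Phys. Rev. Lett. **111**, 200501 (2013).
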